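# The size of the normal cone subdivision for the dynamic location problem in the plane with polyhedral gauges

Claude

*Autonomous unpublished manuscript*

**Abstract**

The normal cone subdivision of Maier (2015) describes the dynamic median location problem in the plane over two time-steps. Repeating its construction gives the regions of linearity of the optimal cost after $T$ time-steps. We determine how many such cells there can be for a fixed polyhedral gauge, $T\ge2$ time-steps and $M\ge 6$ demand points per time-step. The maximum is $(MT+1)^2$ if the gauge has two directions, $2^{\Theta(T)}M^2$ if it has three, and $(\Theta(M))^{T+1}$ if it has at least four. For block norms with unit demand weights and a constant moving cost, the number is polynomial if the unit ball is a parallelogram or a hexagon. For every other block norm and a suitable moving cost, it can be exponential in $T$ with one demand point per time-step. It can still be superpolynomial if the demand points come from a fixed finite set.

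**Keywords:** dynamic location, optimal trajectory, block norm, polyhedral gauge, dynamic programming

## 1 Introduction

In the dynamic location problem of Maier and Hamacher (2015), a facility serves changing demand points and pays for every move between two time-steps. Maier (2015) treats two time-steps and block norms geometrically. The divergence values of a time-step form a grid, and this grid is cut down to a multiple of the polar ball. Attaching normal cones to the objects on the cut gives a subdivision of the plane (Theorem 4.4 there).

This subdivision describes the cheapest cost of arriving at a given point in the second time-step. The construction can therefore be repeated, and it yields an exact dynamic program for any number of time-steps. We ask how large the subdivision becomes.

The answer depends on the number $\rho$ of lines through the origin that contain an extreme point of the unit ball. Let $R$ be the number of extreme points. For $M\ge6$ demand points per time-step and $T\ge2$ time-steps, we prove the following bounds on the largest number of cells.

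| Directions | Unit ball of a block norm | Lower bound | Upper bound |
|---|---|---|---|
| $\rho=2$ | parallelogram | $(MT+1)^2$ | $(MT+1)^2$ |
| $\rho=3$ | hexagon | $2^{T/2}M^2/5$ | $49^TM^2$ |
| $\rho\ge4$ | $R\ge8$ | $(M/5)^{T+1}$ | $(5RM)^{T+1}$ |

Thus a third direction makes the growth in $T$ exponential, and a fourth makes the exponent of $M$ grow with $T$. For block norms with uniform weights, the border between polynomial and exponential growth lies between hexagons and octagons instead. These results concern the size of the subdivision. A single optimal trajectory can be found in polynomial time by linear programming (Ward and Wendell (1985)).

On the line, the corresponding dynamic program has linearly many breakpoints (Kolmogorov et al. (2016)), and the case $\rho=2$ is essentially a product of two such problems. Finite dominating sets for the planar problem were given by Maier and Hamacher (2015), and for tree-structured problems by Maier et al. (2018). Our general upper bound is a count in their spirit. Such sets do not tell which candidates occur together as vertices for one choice of weights, and this is what distinguishes $\rho=3$ from $\rho\ge4$.

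Exponentially many pieces are known for parametric linear programs (Murty (1980)), even when the inequalities link only consecutive variables (Gärtner et al. (2013)). We borrow the idea of doubling the number of pieces by a reflection from such constructions and from Ben-Tal and Nemirovski (2001). In our setting there are no constraints, and every term is a distance in one prescribed gauge. The influence of the number of slopes on monotone paths in line arrangements, which reappears in Lemma 3.3, was studied by Dumitrescu (2005).

Section 2 defines the subdivisions, and Section 3 bounds their size from above. Section 4 constructs the large instances, first with arbitrary and then with uniform weights. The last section lists what remains open.

## 2 Problem definition

Let $B\subset\mathbb R^2$ be a convex polygon with $R$ extreme points and $0\in int(B)$, and let $B^\circ$ be its polar set. The *gauge* of $B$ is $\gamma(x)=\max_{p\in B^\circ}\langle p,x\rangle$. It is a *block norm* if $B=-B$. We identify a vector $p$ with the linear function $\langle p,\cdot\rangle$, and write $K(p)$ for the normal cone to $B^\circ$ at $p$. For a real number $s$, let $s^+=\max(s,0)$ and $s^-=\max(-s,0)$. Constants in asymptotic notation may depend on $B$.

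**Definition 2.1**
A *direction* is a line through $0$ and a point of $\mathsf{Ext}(B)$. The number of directions is $\rho$. For $b\in\mathsf{Ext}(B)$ we write the corresponding facet of $B^\circ$ as
$$\{p\in B^\circ\mid\langle p,b\rangle=1\}=[\mu_b-\ell_b,\ \mu_b+\ell_b].$$
In particular, $\mu_b(b)=1$ and $\ell_b(b)=0$.

An instance consists of demand points $d_{tm}$, not necessarily distinct, weights $w_{tm}\ge0$ and moving costs $v_t>0$. We assume that some $w_{1m}$ is positive. The objective is
$$\min\ \sum_{t=1}^{T}F_t(x_t)+\sum_{t=1}^{T-1}v_t\gamma(x_{t+1}-x_t),\qquad F_t(x)=\sum_{m=1}^Mw_{tm}\gamma(x-d_{tm}).$$
The instance is *uniform* if all $w_{tm}=1$ and all $v_t$ have a common value $v$.

**Definition 2.2**
The *value functions* are given by $W_0=0$ and
$$V_t=W_{t-1}+F_t,\qquad W_t(x)=\min_y\ \{V_t(y)+v_t\gamma(x-y)\}.$$

Thus $V_T(x)$ is the least cost of a trajectory ending at $x$. All value functions are convex and piecewise linear. The regions of linearity of such a function $f$ subdivide the plane into *cells*, *edges* and *vertices*. The subdivision of a sum is the common refinement of the subdivisions of the summands. The edges of $F_t$ lie on the *construction rays* $d_{tm}+\mathbb R_{\ge0}b$, $b\in\mathsf{Ext}(B)$.

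**Definition 2.3**
$N(M,T)$ is the largest number of cells of $V_T$ over all instances with $M$ demand points in each of $T$ time-steps.

We use the standard duality for polyhedral convex functions (Rockafellar (1970), Sections 16, 19 and 23). Suppose that the domain of the conjugate $f^*$ is two-dimensional. The subdifferentials $\partial f(x)$ then subdivide this domain into the *divergence grid* of $f$. Vertices of $f$ correspond to two-dimensional *tiles*, edges to perpendicular *grid edges*, and cells to *grid points*, which are their gradients. The inverse correspondence is $\partial f^*$. For $f=F_1$ this is the grid of Maier (2015) and Wagner (2015).

## 3 Geometric properties of the subdivisions

We first describe the passage from $V_t$ to $W_t$.

**Lemma 3.1.** *For $t\geq1$ the following statements hold.*

*(i) The grids of $V_t$ and $W_t$ cover positive multiples of $B^\circ$. The tiles of $W_t$ are the two-dimensional intersections of tiles of $V_t$ with $v_tB^\circ$.*

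*(ii) Every vertex of $W_t$ is a vertex of $V_t$.*

*(iii) Every edge of $W_t$ is an edge of $V_t$ or a "new ray" $x+\mathbb R_{\ge0}b$. Here $b\in\mathsf{Ext}(B)$, and the tile $\partial W_t(x)$ has a side on the facet of $v_tB^\circ$ belonging to $b$.*

*In particular, all edges of $V_t$ and $W_t$ are parallel to directions.*

*Proof.* The conjugate of $v_t\gamma$ is the indicator function of $v_tB^\circ$. Hence $W_t^*$ is the restriction of $V_t^*$ to $v_tB^\circ$. The domain of $F_t^*$ is $(\sum_mw_{tm})B^\circ$, and these domains add when functions are added. This gives (i) by induction. For $p$ in the domain of $W_t^*$ we also get
$$\partial W_t^*(p)=\partial V_t^*(p)+K(p/v_t).\tag{1}$$

The cone is $\{0\}$ in the interior of $v_tB^\circ$. This proves (ii), and it proves (iii) for grid edges not contained in $bd(v_tB^\circ)$. Any other grid edge lies on the facet of some $b$ and is a side of exactly one tile $\partial W_t(x)$. By (1), the corresponding edge is $x+\mathbb R_{\ge0}b$. The last statement follows by induction. □

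For $t=1$, the set $\mathsf{Cone}_1(G)$ of Maier (2015) is the union of the faces (1) over the divergence values $p\in v_1B^\circ$ of the object $G$.

**Theorem 3.2.** *For every gauge, $N(M,T)\le(5RM)^{T+1}$.*

*Proof.* Consider a grid with $a$ tiles, $n_1$ grid edges and $n_0$ grid points that covers an $R$-gon. Every grid point other than the $R$ corners has degree at least three, so $2n_1\ge3n_0-R$. Euler's formula $n_1=n_0+a-1$ gives $n_0\le2a+R$ and $n_1\le3a+R$.

Let $L=RM$, and let $a_t$ be the number of vertices of $V_t$. Each $F_t$ has at most $L$ construction rays and at most $L^2/2$ vertices. By Lemma 3.1, $W_t$ has at most $a_t$ vertices, and hence at most $3a_t+R$ edges.

A vertex of $V_{t+1}$ is a vertex of $W_t$, a vertex of $F_{t+1}$, or a transversal crossing of an edge of $W_t$ with a construction ray. Therefore
$$a_{t+1}\le a_t+L^2/2+L(3a_t+R)\le(3L+1)a_t+3L^2/2 .$$
Induction gives $a_t\le\frac12L^2(5L)^{t-1}$. So $V_T$ has at most $2a_T+R\le(5L)^{T+1}$ cells. □

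With three directions it is better to count lines. Let $n(f)$ be the number of lines that contain an edge of $f$.

**Lemma 3.3.** *Let $\rho=3$. For each $b\in\mathsf{Ext}(B)$, the function $W_t$ has at most $n(V_t)$ new rays of the form $x+\mathbb R_{\ge0}b$.*

*Proof.* The rays belong to different tiles, each with a side on the facet of $b$. Move the line of this facet slightly inwards, so that it meets the interior of all these tiles and no grid point of $V_t$. Traverse it in the direction $\ell_b$, and let $x^1,\dots,x^k$ be the vertices of $V_t$ whose tiles are met. They form a path of edges of $V_t$, and it suffices to show $k\le n(V_t)$.

Monotonicity of $\partial V_t$ gives $\ell_b(x^{j+1}-x^j)\ge0$. The inequality is strict, since $x^{j+1}-x^j$ is perpendicular to a grid edge that is not parallel to $\ell_b$. Let $e,e'$ span the two directions not containing $b$, with $\ell_b(e),\ell_b(e')>0$. Every step of the path is then a positive multiple of $e$ or $e'$.

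It follows that each linear function vanishing on one of the three directions is monotone along the path. Hence a line parallel to a direction meets the path in a connected set.

For $j\ge2$, the vertex $x^j$ lies on an edge that is not parallel to $x^j-x^{j-1}$. The line of this edge misses $x^{j-1}$, and so it misses all earlier vertices. Together with any edge line through $x^1$, this gives $k$ different lines. □

**Theorem 3.4.** *If $\rho=2$, then $N(M,T)=(MT+1)^2$. If $\rho=3$, then $N(M,T)\le49^TM^2$.*

*Proof.* If $\rho=2$, every vertex lies on edges of both directions, so new rays lie on old lines. Thus $V_T$ has at most $MT$ lines in each direction. The bound is attained with unit weights, demand points in general position and $v_t\ge Mt$, since then $W_t=V_t$.

If $\rho=3$, then $R\le6$, and Lemma 3.3 gives $n(V_{t+1})\le7n(V_t)+3M$. Hence $n(V_T)\le7^TM$. An arrangement of $n\ge2$ lines has at most $n^2$ cells. □

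For hexagonal block norms, the exponential factor disappears if the weights are uniform.

**Theorem 3.5.** *Let $\gamma$ be a block norm with $R=6$. In every uniform instance, $V_T$ has at most $(2MT+1)^6(2T-1)^6$ cells.*

*Proof.* Choose vectors $e_1,e_2,e_3$ spanning the directions with $e_1+e_2+e_3=0$. The symmetric hexagon $B^\circ$ is a sum of three segments $[-a_i,a_i]$ with $a_i\perp e_i$. The number $\alpha_i=|\langle a_i,e_j\rangle|$ is the same for both $j\ne i$. Define
$$A(n,n')=\Big\{\sum_{j=1}^3(k_j+vk_j')\alpha_j\ \Big|\ k_j,k'_j\in\mathbb Z,\ |k_j|\le n,\ |k_j'|\le n'\Big\}.$$
Call the three numbers $\langle p,e_i\rangle$ the coordinates of $p$. Extreme points of $B^\circ$ have coordinates in $A(1,0)$, and those of $vB^\circ$ have coordinates in $A(0,1)$.

We show by induction that the gradients of $V_t$ have coordinates in $A(Mt,t-1)$, and those of $W_t$ in $A(Mt,t)$. A gradient of $V_t$ is a gradient of $W_{t-1}$ plus $M$ extreme points of $B^\circ$, which settles the first claim.

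By Lemma 3.1(i), a gradient $p$ of $W_t$ is a gradient of $V_t$, a corner of $vB^\circ$, or a transversal crossing of a grid edge of $V_t$ with a facet of $vB^\circ$. Only the last case needs an argument. There $p$ shares one coordinate with an endpoint of the grid edge, and a different coordinate with a corner of $vB^\circ$. The third coordinate is minus the sum of these two, so it lies in $A(Mt,t)$.

Two coordinates determine a gradient, so $V_T$ has at most $|A(MT,T-1)|^2$ cells. □

## 4 Instances with many cells

The constructions maintain a family of parallel edges and multiply it. We control the value functions only on the part of the plane that contains these edges.

### 4.1 Supporting functions

**Definition 4.1**
A function $\Phi$ *supports* $f$ on $\Omega$, written $f\succeq_\Omega\Phi$, if $f-\Phi$ attains its minimum over $\mathbb R^2$ at every point of $\Omega$. It is *$v$-admissible* if $\Phi(x)-\Phi(y)\le v\gamma(x-y)$ for all $x,y$.

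The relation $\succeq_\Omega$ is transitive, is compatible with sums, and persists when $\Omega$ shrinks. A continuous piecewise linear function is $v$-admissible if all its gradients lie in $vB^\circ$.

**Lemma 4.2.** *Let $V_t\succeq_\Omega\Phi$, where $\Phi$ is $v_t$-admissible. Then $\Phi$ supports $W_t$ on the set*
$$\{x\mid \Phi(x)=\Phi(y)+v_t\gamma(x-y)\text{ for some }y\in\Omega\}\supset\Omega .$$

*Proof.* After adding a constant, $V_t\ge\Phi$ with equality on $\Omega$. Admissibility gives $W_t\ge\Phi$. For $x$ and $y$ as in the statement, $W_t(x)\le V_t(y)+v_t\gamma(x-y)=\Phi(x)$. □

A *kink* is a function $c\,|\ell_b-\beta|$ with $c>0$, $b\in\mathsf{Ext}(B)$ and $\beta\in\mathbb R$.

**Lemma 4.3.** *Let $\Omega$ be bounded.*

*(i) Each $p\in\mathsf{Ext}(B^\circ)$ and each function $\mu_b+|\ell_b-\beta|$ supports $\gamma(\cdot-d)$ on $\Omega$ for a suitable point $d$.*

*(ii) Each sum of a linear function and $k$ kinks supports on $\Omega$ some function $F_t$ with at most $k+2$ demand points.*

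*Proof.* We have $\gamma\ge p$ with equality on $K(p)$. We also have $\gamma\ge\mu_b+|\ell_b|$, with equality on $K(\mu_b-\ell_b)\cup K(\mu_b+\ell_b)$, and this cone contains $b$ in its interior. In the first case take $d=-\tau z$ with $z\in int(K(p))$. In the second take $d=d_0-\tau b$ with $\ell_b(d_0)=\beta$. For large $\tau$ the set $\Omega-d$ lies in the respective cone, which proves (i).

For (ii), use one demand point per kink. The remaining linear function is a non-negative combination of two extreme points of $B^\circ$. □

**Lemma 4.4.** *Let $W_{t-1}\succeq_\Omega q+\Psi_0$, with $\Omega$ bounded and $q$ linear. Let $H$ be the sum of a linear function and $k$ kinks. Suppose that $\Psi_0+H\succeq_\Omega\Psi$, where $\Psi$ is continuous, piecewise linear and non-increasing along some $b\in\mathsf{Ext}(B)$. Then there are $F_t$ with at most $k+2$ demand points and $v_t>0$ such that $v_t\mu_b+\Psi$ supports $W_t$ on*
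$$\{y+\tau b\mid y\in\Omega,\ \tau\ge0,\ \Psi(y+\tau b)=\Psi(y)\}.$$

*Proof.* The finitely many gradients $p$ of $\Psi$ satisfy $\langle p,b\rangle\le0$, and $\mu_b$ lies in the relative interior of the facet of $b$. For large $v_t$, all points $\mu_b+p/v_t$ therefore lie in $B^\circ$. So $\Phi=v_t\mu_b+\Psi$ is $v_t$-admissible.

By Lemma 4.3 we can choose $F_t\succeq_\Omega H-q+v_t\mu_b$. Then $V_t\succeq_\Omega\Phi$. For the points in the statement, $\Phi(y+\tau b)-\Phi(y)=v_t\tau=v_t\gamma(\tau b)$, so Lemma 4.2 applies. □

### 4.2 Multiplying parallel edges

**Definition 4.5**
The function $W_t$ *carries a bundle of size $n$ along* $b\in\mathsf{Ext}(B)$ if it is supported by $q+g\circ\ell_b$ on a half-strip
$$S=\{x\mid\ell_b(x)\in I,\ \mu_b(x)\ge\tau\}.$$
Here $q$ is linear, $I$ is a compact interval, and $g:\mathbb R\to\mathbb R$ is convex and piecewise linear with at least $n$ breakpoints in $int(I)$.

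We may replace $\ell_b$ by any non-zero multiple in this definition. Translating all demand points of the first $t$ time-steps translates $W_t$. We may therefore move $I$ to any position. By a further translation along $-b$, we may assume that $S$ contains any given bounded subset of $\ell_b^{-1}(I)$.

With three directions, we first bend the edges of a bundle and then cross each bent edge twice.

**Lemma 4.6.** *Let $\rho\ge3$, and let $W_{t-1}$ carry a bundle of size $n$. Two further time-steps with at most four demand points each can be chosen so that $W_{t+1}$ carries a bundle of size $2n$.*

*Proof.* Let the bundle run along $b$, and take $b_1,b_2\in\mathsf{Ext}(B)$ on two other directions. Choose linear coordinates such that $y_2$ vanishes on $b_1$, $y_1$ vanishes on $b_2$, $y_1-y_2$ vanishes on $b$, and $y_1(b_1)>0$. Write the supporting function as $q+g(y_1-y_2)$, with $I=[-U,0]$. Let $\Lambda>0$ be a Lipschitz constant of $g$.

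*First time-step.* Put
$$H=\Lambda|y_1|,\qquad\Psi=g(\min(y_1,0)-y_2)+\Lambda y_1^- .$$
Then $g(y_1-y_2)+H\ge\Psi$, with equality for $y_1\le0$. The function $\Psi$ is non-increasing along $b_1$, and it is constant along $b_1$ where $y_1\ge0$.

Apply Lemma 4.4 with $b_1$ and $\Omega=\{-U\le y_1\le0,\ y_1-y_2\in I\}$. Then $v_t\mu_{b_1}+\Psi$ supports $W_t$ on $\Omega\cup\{y_1\ge0,\ -y_2\in I\}$. This set contains the curve $C=\{(s,s^+)\mid |s|\le U\}$.

*Second time-step.* Put $H'=\Lambda(|y_2|+|y_2-y_1|-y_2)$. As a function of $y_2$, it has slope at most $-\Lambda$ below $y_1^+$ and slope $\Lambda$ above. Hence $\Psi+H'$ is minimized over $y_2$ at $y_2=y_1^+$, with value $h(y_1)$, where
$$h(s)=g(-|s|)+2\Lambda s^- .$$
The function $h$ is convex, because $\Lambda$ bounds the slopes of $g$. It has at least $2n$ breakpoints in $(-U,U)$.

Since $\Psi+H'\succeq_Ch(y_1)$, Lemma 4.4 applies with $b_2$. It gives support on $C+\mathbb R_{\ge0}b_2$, which contains a half-strip over $[-U,U]$. □

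With four directions, one zigzag crosses the bundle many times.

**Lemma 4.7.** *Let $b,b'\in\mathsf{Ext}(B)$ lie on the first and third of four directions in cyclic order, and let $k\geq1$. Suppose that $W_{t-1}$ carries a bundle of size $n$ along $b$. A time-step with at most $2k+2$ demand points can be chosen so that $W_t$ carries a bundle of size $2kn$ along $b'$. For $t=1$, the conclusion holds without a given bundle if $n$ more demand points are allowed.*

*Proof.* Use the coordinates $u=\ell_b$ and $s=\ell_{b'}$. The other two directions are separated by the axes, so they have equations $u=\kappa s$ and $u=-\kappa's$ with $\kappa,\kappa'>0$. Let $I=[0,U]$ and $\sigma=U/\kappa+U/\kappa'$. For $j=0,\dots,k-1$ put
$$P_j(s)=\kappa(s-j\sigma),\qquad Q_j(s)=\kappa'((j+1)\sigma-s).$$
Let $\zeta:[0,k\sigma]\to[0,U]$ rise from $0$ to $U$ along $P_0$, fall to $0$ along $Q_0$, rise along $P_1$, and so on. Its graph $\Omega$ has $2k$ legs.

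Over the open leg on $P_j$, the lines $P_i$ with $i<j$ and $Q_i$ with $i\ge j$ have values greater than $U$. Over the open leg on $Q_j$, the same holds for $P_i$ with $i\le j$ and $Q_i$ with $i>j$. In both cases these are $k$ lines, and the remaining $k-1$ lines other than that of the leg have negative values. Consequently
$$E(u,s)=u+\sum_{j=0}^{k-1}\big(|u-P_j(s)|+|u-Q_j(s)|\big)$$
has slope $-1$ in $u$ just below $\zeta(s)$ and slope $1$ just above. Moreover, $E$ is affine along each leg.

Take $\Lambda$ larger than a Lipschitz constant of $g$, and define $h(s)=\min_u\{g(u)+\Lambda E(u,s)\}$. This function is finite, convex and piecewise linear. On $[0,k\sigma]$ it equals $g(\zeta(s))+\Lambda E(\zeta(s),s)$. Hence it has at least $n$ breakpoints over each open leg. Apply Lemma 4.4 with $H=\Lambda E$, $\Psi=h(s)$ and $b'$.

For $t=1$, take $g(u)=\sum_{j=1}^n|u-j|$, $U=n+1$, $\Psi_0=0$ and $H=g(u)+\Lambda E$. □

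**Theorem 4.8.** *Let $M\ge6$ and $T\ge2$. Then*
$$\begin{aligned}2^{T/2}M^2/5&\le N(M,T)\le49^TM^2&&\text{if }\rho=3,\\ (M/5)^{T+1}&\le N(M,T)\le(5RM)^{T+1}&&\text{if }\rho\ge4.\end{aligned}$$

*Proof.* The upper bounds are Theorems 3.2 and 3.4.

Suppose that $W_{T-1}$ carries a bundle of size $n$. By Lemma 4.3(i), the $M$ demand points of the last time-step can add $M$ parallel kinks of another direction that cross the half-strip. Then $V_T$ has at least $(n+1)(M+1)$ cells.

Let $\rho=3$. Lemma 4.4 with $\Psi_0=0$ and $H=\Psi=\sum_{j=1}^{M-2}|\ell_b-j|$ gives $W_1$ a bundle of size $M-2$. Apply Lemma 4.6 $\lfloor T/2\rfloor-1$ times. If a time-step is left over, preserve the bundle by Lemma 4.4 with $H=0$. The number of cells is at least $M(M-2)2^{\lfloor T/2\rfloor-1}\ge2^{T/2}M^2/5$.

Let $\rho\ge4$ and $k=\lfloor(M-2)/4\rfloor$, so that $2k\ge M/5$. Lemma 4.7 with $n=2k$ gives $W_1$ a bundle of size $(2k)^2$. Apply that lemma another $T-2$ times, exchanging $b$ and $b'$ each time. Then $W_{T-1}$ carries a bundle of size $(2k)^T$, and $V_T$ has at least $(2k)^TM\ge(M/5)^{T+1}$ cells. □

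**Remark 4.9**
The difference between three and four directions is visible for two time-steps. The hybrid algorithm of Maier (2015) walks along $bd(v_1B^\circ)$. If $\rho=3$, Lemma 3.3 shows that at most $18M$ tiles of $W_1$ have a side on this boundary. If $\rho\ge4$ and $M\ge6$, the proof above produces $M^2/25$ such tiles on a single facet.

### 4.3 Uniform weights

The preceding instances may use rapidly increasing weights. We now avoid this for block norms with $R\ge8$, using one demand point per time-step.

Fix extreme points $b_1,\dots,b_4$ on four directions in cyclic order, and write $\ell_j,\mu_j$ for $\ell_{b_j},\mu_{b_j}$. By symmetry, all four points $\pm\mu_j\pm\ell_j$ are extreme points of $B^\circ$. Hence
$$\alpha\mu_j+\alpha'\ell_j\in vB^\circ\qquad\text{whenever }|\alpha|,|\alpha'|\le v.\tag{2}$$

A *term* is a function $2|\ell_j-\beta|$ or $\pm2\ell_j$. Such a function is the sum of $\mu_j+|\ell_j-\beta|$ and $-\mu_j+|\ell_j-\beta|$, or of $\mu_j\pm\ell_j$ and $-\mu_j\pm\ell_j$. Each summand is $1$-admissible. By Lemma 4.3(i), it supports the cost of one demand point of weight one on any given bounded set.

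**Definition 4.10**
A *state* $(i,g,J)$ consists of an index $i\in\{1,\dots,4\}$, a convex piecewise linear function $g:\mathbb R\to\mathbb R$ and a bounded open set $J\subset\mathbb R$. Its *size* is the number of breakpoints of $g$ in $J$.

A *transition* to a state $(j,g',J')$ with $j\ne i$ is a sum $H$ of terms such that
$$g(\ell_i(y))+H(y)\ge g'(\ell_j(y))\qquad\text{for all }y.$$
In addition, for each $s\in J'$ equality must hold at some point $y(s)$ with $\ell_j(y(s))=s$ and $\ell_i(y(s))\in J$.

**Lemma 4.11.** *Consider $n$ successive transitions starting from a state $(1,2|\cdot|,J_0)$. Suppose that each has at most $\eta\ge1$ terms, and that all functions $g$ are $\Lambda$-Lipschitz. Let $v\ge\Lambda+2\eta$ be an even integer, and let $T>2+2n(\eta+v)$. Then there is a uniform instance with $M=1$ and moving cost $v$ in which the number of cells of $V_T$ exceeds the size of the last state.*

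*The demand points can be taken from a finite set that depends only on $B$, on the set of terms used, and on a common bound for the sets $J$.*

*Proof.* Choose $r$ such that all points $y(s)$ lie in $rB$, and such that $J\subset\ell_i(int(rB))$ for every state. The value of $r$ depends only on $B$ and on a bound for the sets $J$. Say that $W_t$ *realizes* $(i,g,J)$ with center $c$ if $g(\ell_i(\cdot-c))$ supports $W_t$ on
$$\Omega=c+\{y\in rB\mid\ell_i(y)\in J\}.$$

In every time-step below, we place one demand point by Lemma 4.3(i), add the corresponding function to the current supporting function, and apply Lemma 4.2. The two summands of $2|\ell_1|$ realize the initial state with center $0$.

Suppose that $(i,g,J)$ is realized. We use coordinates in which $c=0$, fix a sign $\varepsilon$, and carry out a transition in three phases.

1. Add the at most $2\eta$ summands of the terms of $H$, with demand points chosen for the set $rB$. All intermediate supporting functions are $(\Lambda+2\eta)$-admissible. At the end, $g\circ\ell_i+H$ supports the value function on $\Omega$. Hence $g'\circ\ell_j$ supports it on $Y=\{y(s)\mid s\in J'\}$.

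2. For $v$ time-steps, add $\varepsilon\mu_j+\ell_j$ and $\varepsilon\mu_j-\ell_j$ alternately, again for the set $rB$. The intermediate functions are $v$-admissible by (2). The last one is $v\varepsilon\mu_j+g'\circ\ell_j$, and Lemma 4.2 extends its support to $Y+\mathbb R_{\ge0}\varepsilon b_j$. This set contains
$$\Omega'=c'+\{y\in rB\mid\ell_j(y)\in J'\},\qquad c'=2r\varepsilon b_j.$$
Indeed, if $y\in rB$ and $\ell_j(y)=s\in J'$, then $y-y(s)=\tau b_j$ with $|\tau|\le2r$.

3. For $v$ time-steps, add $-\varepsilon\mu_j+\ell_j$ and $-\varepsilon\mu_j-\ell_j$ alternately, with demand points chosen for $c'+rB$. Admissibility again follows from (2). At the end, $g'\circ\ell_j$ supports the value function on $\Omega'$.

Since $\ell_j(c')=0$, the new state is realized with center $c'$.

After the last transition, fill the remaining time-steps by adding $p$ and $-p$ alternately, for some $p\in\mathsf{Ext}(B^\circ)$. The supporting functions remain $(\Lambda+1)$-admissible. On the final set $\Omega$, the function $V_T$ then differs from $g(\ell_i(\cdot-c))$ by an affine function. Every breakpoint in $J$ gives a line through $int(\Omega)$, which proves the bound on the cells.

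For each $j$, use the signs $\varepsilon=+1$ and $\varepsilon=-1$ in turn. All centers then have the form $2r\sum_j\varepsilon_jb_j$ with $\varepsilon_j\in\{0,1\}$. Each demand point depends only on $r$, a center and the function added. This proves the last statement. □

**Lemma 4.12.** *There are constants $\lambda>1$, $\theta>0$, $\eta$ and $\Lambda$, depending only on $B$, with the following property. Let $(1,g,J)$ be a state in which $g$ has Lipschitz constant at most $4\max(1,\theta)$. Two transitions, with at most $\eta$ terms each and with $\Lambda$-Lipschitz functions, lead to any of the following states $(1,g',\pi^{-1}(J))$:*

| Operation | $\pi(u)$ | $g'(u)$ |
|---|---|---|
| scale | $\lambda u$ or $u/\lambda$ | $g(\pi(u))$ |
| shift by $a$ | $u-a$ | $g(\pi(u))$ |
| tilt | $u$ | $g(u)+2u$ |
| fold (for non-decreasing $g$) | $\max(u,-\theta u)$ | $g(\pi(u))$ |

*Apart from their dependence on $a$, the terms come from a fixed finite set.*

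*Proof.* For distinct $i,j,k$, write $\ell_k=\alpha(\ell_i-\kappa\ell_j)$ with $\alpha,\kappa\ne0$. Let $z$ be an integer such that $2z|\alpha|$ is a Lipschitz constant of $g$. Then $H=2z|\ell_k-\alpha\beta|$ is a transition from $g$ to $s\mapsto g(\kappa s+\beta)$, with equality on the line $\ell_k=\alpha\beta$. The new set $J'$ is the preimage of $J$. We call this *copying from $i$ to $j$ along $k$*. Adding the term $2\ell_i$ to $H$, and enlarging $z$, replaces $g(u)$ by $g(u)+2u$ in this transition.

Copying from $1$ to $2$ along $3$ and back along $3$ is the identity if $\beta=0$ both times. Taking $\beta=-a$ in the first copy gives the shift. Adding $2\ell_1$ in the first copy gives the tilt.

Directions $3$ and $4$ have equations $\ell_1=\kappa_3\ell_2$ and $\ell_1=\kappa_4\ell_2$. The numbers $\kappa_3$ and $\kappa_4$ are different, and by the cyclic order they have the same sign. Copying from $1$ to $2$ along one of these directions and back along the other scales by $(\kappa_3/\kappa_4)^{\pm1}$. Let $\lambda$ be the larger of these two factors.

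For the fold, put $u=\ell_1$ and $s=\ell_3$. Directions $2$ and $4$ are, in some order, $u=\kappa s$ and $u=-\kappa's$ with $\kappa,\kappa'>0$. Take
$$H=4z(\pm\ell_2)^++4z(\pm\ell_4)^+,$$
with the signs chosen so that each summand is positive exactly below its line. This is a sum of $4z$ terms, since $4(\pm\ell)^+=2|\ell|\pm2\ell$.

If $g$ is non-decreasing and $z$ is large, then $g(u)+H$ is minimized over $u$ at $u=\max(\kappa s,-\kappa's)$, where $H=0$. So $H$ is a transition to the convex function $s\mapsto g(\max(\kappa s,-\kappa's))$. Copying back along $u=\kappa s$ gives the fold with $\theta=\kappa'/\kappa$.

All Lipschitz constants that occur are bounded in terms of $B$, independently of $z$. Hence one value of $z$ serves throughout. □

Scaling, shifting and tilting preserve the size. Folding doubles it if $J\subset(0,\infty)$.

**Theorem 4.13.** *Let $\gamma$ be a block norm with $R\ge8$. There are an integer $v$ and a finite set $D\subset\mathbb R^2$, depending only on $\gamma$, such that the following holds for uniform instances with $M=1$ and moving cost $v$.*

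*(i) The largest number of cells of $V_T$ is $2^{\Theta(T)}$.*

*(ii) If all demand points must lie in $D$, the largest number of cells is still $2^{\Omega(\sqrt T)}$.*

*Proof.* Take $\eta$ and $\Lambda\ge2$ from Lemma 4.12, and an even $v\ge\Lambda+2\eta$. Along with the state we maintain numbers $(\delta,\omega)$ such that $J\subset(-\delta,\delta)$ and $g$ is $\omega$-Lipschitz. We start with $g=2|\cdot|$ and $J=(-\delta_0,\delta_0)$, so the size is one and $(\delta,\omega)=(\delta_0,2)$. The operations act as follows:

- Scaling gives $(\delta/\lambda,\lambda\omega)$ or $(\lambda\delta,\omega/\lambda)$.
- If $\omega\le2$, tilting makes $g$ non-decreasing and gives $(\delta,4)$.
- Shifting by $a\ge\delta$ makes $J\subset(0,\infty)$ and gives $(2a,\omega)$.
- Folding gives $(\delta\max(1,1/\theta),\ \omega\max(1,\theta))$.

(i) Let $\delta_0=1$. A round consists of a tilt, a shift by $\delta$, a fold, and a bounded number of scalings that restore $\omega\le2$. It doubles the size and keeps $\omega\le4\max(1,\theta)$. By Lemmas 4.11 and 4.12, $k$ rounds give more than $2^k$ cells within $O(k)$ time-steps. The upper bound is Theorem 3.2.

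(ii) We now have to keep $\delta$ bounded and may use only one shift value. Let $C=4\lambda^2\max(\theta,1/\theta)$ and $\delta_0=C^{-k}/2$. Perform $k$ rounds of the following kind:

1. Scale until $\omega\in(2/\lambda,2]$, and tilt.
2. Scale until $\delta\in(1/\lambda,1]$, and shift by $1$.
3. Fold.

Each round doubles the size. Scaling preserves the product $\delta\omega$. The tilt and the shift each multiply it by a factor in $[2,2\lambda)$, and the fold multiplies it by $\max(\theta,1/\theta)$. Hence
$$C^{-k}\le\delta\omega\le1\tag{3}$$
holds throughout.

After a tilt we have $\omega=4$, and so $\delta\le1/4$. After a shift we have $\delta=2$, and so $\omega\le1/2$. Both numbers change monotonically during a sequence of scalings. Therefore $\delta\le2\max(1,1/\theta)$ and $\omega\le4\max(1,\theta)$ at all times. By (3), both numbers are also $\Omega(C^{-k})$. So each sequence of scalings has length $O(k)$, and there are $O(k^2)$ operations in total.

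The sets $J$, including those of the intermediate states in Lemma 4.12, are bounded independently of $k$. The terms come from a fixed finite set. Lemma 4.11 now gives more than $2^k$ cells within $O(k^2)$ time-steps, with demand points in a finite set $D$ that does not depend on $k$. □

## 5 Conclusion and Future Research

For a fixed polyhedral gauge and $M\ge6$, the size of the iterated normal cone subdivision is determined up to a factor $2^{O(T)}$, and exactly for two directions. For fixed $T\geq2$ it is $\Theta(M^2)$ with at most three directions and $\Theta(M^{T+1})$ otherwise. Among block norms, the number of cells is polynomially bounded over all instances exactly for parallelograms. Over uniform instances it is polynomially bounded exactly for parallelograms and hexagons. In all other cases, a method that lists the cells needs exponential time in the worst case.

Three questions remain open. The base of the exponential growth for three directions is not determined. We do not know whether the bound in Theorem 4.13(ii) can be raised to $2^{\Omega(T)}$. Finally, our results on uniform weights use the symmetry of the unit ball, and we have not treated the uniform case for asymmetric gauges.
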